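# Precision limits of maximum entropy reconstruction of Markov chains under partial information

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the precision required to reconstruct a Markov chain of maximum entropy rate on an irreducible and aperiodic directed graph with $M$ nodes. Suppose that the prescribed stationary probabilities are consistent with the graph and have a common denominator at most $Q$. If none or all of them are prescribed, every nonzero transition probability is at least $(MQ)^{-O(M)}$. We show that this bound fails under partial information. With $a\ge1$ prescribed probabilities, $u\ge1$ free ones and $Q\ge3M$, the worst-case value of $\log(1/p_{\min})$, where $p_{\min}$ is the smallest nonzero transition probability, is
$$\max_{0\le e\le u}\,(u-e)\Big(a\log Q+\frac e3\log3\Big)+O(au\log M).$$
The same formula governs the range of the Luce scores. For one prescribed probability and $Q=3M$, the worst case is therefore $p_{\min}=3^{-M^2/12+O(M\log M)}$.

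We also construct graphs on which changing two prescribed probabilities by $M^{-(1/2-o(1))M}$, well inside the consistent region, relocates almost all the stationary mass. The order $M$ of this exponent is optimal near data with polynomially bounded denominators.

## 1. Introduction

Entropy maximization selects a Markov chain when its graph is known but its transition probabilities are not. Without further data, the answer is Parry's chain [12]. With a prescribed stationary distribution, it is a diagonal scaling of the adjacency matrix, a model used in surveillance and web ranking [5, 9].

Bolzern, Colaneri and De Nicolao [2] recently treated these two problems together with the intermediate one, in which only some stationary probabilities are assigned. In all three cases they describe the optimum through Luce scores, and they extend their score iteration to the intermediate case by adding one scalar parameter. It is natural to ask whether the quantitative guarantees of the two classical cases extend as well.

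In those cases the scores span a number of orders of magnitude that is nearly linear in $M$. For Perron eigenvectors this is elementary, and the extremal undirected graphs were studied in [3, 15]. For matrix scaling, bounds on the factors appear in [7, 8] and [1, Section 3]. Scaling is also stable under perturbations; see [10] for recent results. Straszak and Vishnoi [14] proved polynomial bit complexity and stability for maximum entropy distributions with a prescribed mean, under a condition on the facets of the marginal polytope. These results do not cover the entropy rate with partial stationary data, for which we know of no earlier worst-case bounds.

Our contributions show that partial information can be much more demanding than either extreme. First, we bound the scores and the transition probabilities for every graph and every choice of assigned nodes. Second, we construct graphs that match this bound to leading order in the exponent when few nodes are assigned, or when $\log Q/\log M$ is large. One assigned probability can already force a quadratic number of orders of magnitude. Third, we show that two assigned probabilities can make the unknown stationary probabilities superexponentially sensitive to the data. In contrast, Lipschitz bounds hold when one node or all nodes are assigned.

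Section 2 collects the preliminaries, and Section 3 relates Luce scores to the denominators of the data. Section 4 proves the upper bounds. Section 5 presents three extremal topologies, and Section 6 concludes. The Appendix contains the stability bounds.

*Notation.* Logarithms are natural, and the constants in $O(\cdot)$ are absolute. The range of a positive vector is $R(x)=\max_i x_i/\min_i x_i$.

## 2. Preliminaries

Let $\Gamma$ be the zero-one adjacency matrix of an irreducible and aperiodic directed graph with $M\ge2$ nodes. Self-loops are allowed. A chain on $\Gamma$ is a stochastic matrix $P$ whose positive entries are exactly the arcs. Its stationary distribution is $\pi$, its flows are $F_{ij}=\pi_ip_{ij}$, and its entropy rate is $H=-\sum_{ij}F_{ij}\log p_{ij}$.

The nodes are split into an assigned set $\mathcal A$ of size $a$ and an unassigned set $\mathcal U$ of size $u$. The data $(\pi_i)_{i\in\mathcal A}$ are *consistent* if some chain on $\Gamma$ has these stationary probabilities. They are *$Q$-rational* if they are integer multiples of $1/q$ for some positive integer $q\le Q$. The *maxentropic chain* maximizes $H$ subject to the data.

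The representation below is the one found in [2]. We include a proof covering existence and uniqueness.

**Proposition 1.** *For consistent data, the maxentropic chain exists and is unique. There are $x>0$ and $\beta>0$ such that, with $y=\Gamma x$,*
$$p_{ij}=\Gamma_{ij}\frac{x_j}{y_i},\qquad\qquad y_i=\beta x_i\quad(i\in\mathcal U).\tag{1}$$

*Proof.* Consider the polytope of nonnegative matrices $F$ supported on $\Gamma$, with total mass one, equal row and column sums $\pi_i$, and the assigned values of $\pi_i$. On it, $H$ is the sum of the continuous concave functions $-\sum_jF_{ij}\log(F_{ij}/\pi_i)$. Hence it has a maximizer.

Suppose that the maximizer vanishes on some arc. By irreducibility, it vanishes on an arc leaving a node with $\pi_i>0$. Take a small step $s$ towards a feasible flow that is positive on all arcs. The term of node $i$ gains at least a constant times $s\log(1/s)$, while the others lose $O(s)$ by concavity. This is a contradiction.

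The Lagrange conditions now give $\log p_{ij}=\lambda_j-\lambda_i-\nu_i$ on the arcs, with $\nu_i$ constant on $\mathcal U$. This is (1) with $x_i=\exp\lambda_i$.

For any chain $P'$ on $\Gamma$ with stationary distribution $\pi'$, we have $-\sum\pi_i'p_{ij}'\log p_{ij}=\sum\pi_i'\log(y_i/x_i)$. Writing $\mathrm{KL}$ for the relative entropy of two rows, it follows that
$$\sum_i\pi_i'\,\mathrm{KL}(P_i'\|P_i)=H(P)-H(P')+\sum_{i\in\mathcal A}(\pi_i'-\pi_i)\log\frac{y_i}{\beta x_i}.\tag{2}$$
If $P'$ has the same data, the last sum vanishes, which proves uniqueness. ∎

We call any $(x,\beta)$ satisfying (1) an *optimal pair*. It need not be unique. Every score vector generating $P$ satisfies
$$1/p_{\min}\le M\,R(x).\tag{3}$$
Moreover, a path of length $n$ from $i$ to $j$, all of whose steps leave unassigned nodes, has probability
$$\beta^{-n}x_j/x_i.\tag{4}$$

## 3. Luce scores and rational data

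Throughout Sections 3 and 4, the data are consistent and $Q$-rational. Given an optimal pair, let $f(i)$ be an out-neighbor of $i$ with the highest score. If $i$ is unassigned, we call it a *child* of its *parent* $f(i)$. By (1),
$$x_{f(i)}/\beta\le x_i\le Mx_{f(i)}/\beta\qquad(i\in\mathcal U).\tag{5}$$

A familiar idea in matrix scaling is that a small flow across a gap between scaling factors must vanish if it is an integer combination of the margins. Here some margins are unknown and possibly irrational. Their sum is known, however, and this leads to the following version.

**Proposition 2.** *Let $\psi$ be an integer-valued function on the nodes that is nondecreasing in the score. Suppose that $\psi(f(i))-\psi(i)$ has the same value $\kappa$ for all $i\in\mathcal U$, and that*
$$\sum_jp_{ij}\big(\psi(f(i))-\psi(j)\big)<1/Q\quad\text{for all }i.$$
*Then, for every $\lambda>0$, the scores $x_i\lambda^{\psi(i)}$ and the multiplier $\beta\lambda^\kappa$ form an optimal pair.*

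*Proof.* By stationarity,
$$\sum_{ij}F_{ij}\big(\psi(f(i))-\psi(j)\big)=\sum_{i\in\mathcal A}\pi_i\big(\psi(f(i))-\psi(i)\big)+\kappa\Big(1-\sum_{i\in\mathcal A}\pi_i\Big).$$
The right side is a multiple of $1/q$. The left side has nonnegative terms and is smaller than $1/Q\le1/q$. Hence it vanishes, and $\psi(j)=\psi(f(i))$ on every arc $(i,j)$. The rescaling therefore multiplies $y_i$ by $\lambda^{\psi(f(i))}$ and leaves $P$ unchanged. ∎

A *gap* is the interval between two consecutive distinct scores, and its size is their ratio. A gap is *removable* if no child lies on the opposite side of it from its parent.

**Corollary 1.** *Any removable gap can be reduced to size at most $2MQ$ without changing $P$, $\beta$, the order of the scores or the other gaps.*

*Proof.* If the gap is larger, let $\psi$ be the indicator of the nodes above it. Proposition 2 applies with $\kappa=0$, since each of its sums is at most $M/(2MQ)$. Choose $\lambda$ so that the gap becomes $2MQ$. ∎

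## 4. Bounds for maxentropic chains

### 4.1 Free or fixed stationary distribution

We first record a bound of the classical type, which will serve for comparison.

**Proposition 3.** *If some optimal pair has $1\le\beta\le2M$, then an optimal pair with the same $\beta$ has $R(x)\le(2MQ)^{M-1}$. This applies when $\mathcal A$ is empty, with $Q=1$, and when $\mathcal U$ is empty.*

*Proof.* By (5), the scores of a child and its parent differ by a factor at most $2M$. Every gap larger than $2MQ$ is thus removable, and Corollary 1 gives the bound. If $\mathcal A$ is empty, $\beta$ is the Perron eigenvalue of $\Gamma$ and lies in $[1,M]$. If $\mathcal U$ is empty, we may take $\beta=1$. ∎

**Remark 1.** In both cases, all mean hitting times are at most $(MQ)^{O(M)}$. In the free case, apply (4) to a shortest path to the target. In the fixed case, $\pi_i\ge1/Q$, and Wald's identity for the excursions from $i$ bounds the mean time to reach an out-neighbor $j$ by $1/(\pi_ip_{ij})$.

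### 4.2 Partially free stationary distribution

With partial information, $\beta$ can be exponentially large. Put $\gamma=(\log3)/3$ and, for $L\ge0$, define
$$\Phi(u,L)=\max_{0\le e\le u}(u-e)(L+\gamma e)=\begin{cases}(L+\gamma u)^2/(4\gamma),&L\le\gamma u,\\ uL,&L\ge\gamma u.\end{cases}$$
The maximum expresses a trade-off. An unassigned node can widen the score range by a factor of about $\beta$, or it can help to increase $\beta$. The proof shows that each node can be charged to only one of these roles.

**Theorem 1.** *Let $a,u\ge1$ and $K=2M^5Q$. For consistent $Q$-rational data, there is an optimal pair with*
$$\log(1/p_{\min})\le\log\big(MR(x)\big)\le\Phi(u,a\log K),\qquad \max(\beta,1/\beta)\le K^a3^{u/3}.$$

*Proof.* If Proposition 3 applies, then $MR(x)\le K^{M-1}\le K^{au}$, and we are done. Assume from now on that no optimal pair has $1\le\beta\le2M$. Fix an optimal pair and set
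$$b=\max(\beta,1/\beta),\qquad\delta=1/(M^2Q).$$
By (5), children have lower scores than their parents if $\beta>2M$, and higher scores if $\beta<1$. In both cases the ratio is at most $Mb$, and the parent relation is a forest rooted at $\mathcal A$.

For a nonempty set $C$ of nodes, let $m(C)$ and $\bar m(C)$ be its smallest and largest scores, and put
$$\sigma(C)=\sum_{i\in C}x_i\,/\,m(C).$$
Write $B\ll C$ if $\bar m(B)\le\delta m(C)$. Two sets are *separated* if this holds in one of the two orders. We say that $C$ *precedes* $B$ if $B\ll C$ in the case $\beta>2M$, and if $C\ll B$ in the case $\beta<1$.

Consider the following procedure.

- **Step 0.** Each assigned node forms an *active group* and also a *family*.
- **Step 1.** While two active groups are not separated, merge them and merge their families.
- **Step 2.** If there is no active group, stop. Otherwise, let $C$ be the active group that precedes all the others, and let $C^+$ be the set of children of its nodes.
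- **Step 3.** If $C^+$ is nonempty and $C$ does not precede it, stop.
- **Step 4.** Retire $C$. If $C^+$ is nonempty, make it an active group and add it to the family of $C$. Go to Step 1.

The procedure terminates because each node is retired at most once. When $C$ is retired, each remaining node belongs to an active group or descends from one. Hence $C$ precedes all remaining nodes. Likewise, all previously retired groups precede $C$.

*The procedure stops at Step 3.* Otherwise, the retired groups $C_1,\dots,C_n$ partition the nodes, and each precedes the next. If $C_k$ has children, they all lie in one group $C_{k'}$ with $k'>k$.

The map $k\mapsto k'$ is nondecreasing. Indeed, if the parent of $i$ lies in a group with higher scores than the group of the parent of $j$, then $y_i\ge x_{f(i)}>Mx_{f(j)}\ge y_j$, so that $x_i>x_j$.

Set $h_n=0$. Going backwards, set $h_k=h_{k'}+1$ if $C_k$ has children, and $h_k=h_{k+1}$ otherwise. We check by downward induction that $h_k\ge h_{k+1}$. Suppose that $C_k$ has children, and let $C_l$ be the next group with children. Then
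$$h_{k+1}=h_{l'}+1\le h_{k'}+1=h_k.$$
If there is no such group, then $h_{k+1}=0$.

On $C_k$, define $\psi=h_k$ if $\beta>2M$, and $\psi=-h_k$ if $\beta<1$. This function is nondecreasing in the score, varies by less than $M$, and has $\kappa=\pm1$. Any arc with $\psi(j)<\psi(f(i))$ has $p_{ij}\le\delta$. The sums in Proposition 2 are therefore smaller than $M^2\delta=1/Q$. A suitable $\lambda$ gives an optimal pair with multiplier $1$, contrary to our assumption.

*Two invariants.* For a family, let $\alpha$ be the number of its assigned nodes. Let $t$ be the number of sets $C^+$ added to it, and let $e$ be the sum of $|C^+|-1$ over these sets. All three counters add under merging, and the family has $t+e$ unassigned nodes. We claim that the range of its scores and its active group $C$, if it has one, satisfy
$$\text{range}\le(Mb)^t\,\delta^{-(\alpha-1)},\qquad\sigma(C)\le(2t+1)\,K^{\alpha-1}\,3^{e/3}.\tag{6}$$
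Both bounds hold at Step 0.

Suppose that $B$ and $C$ are merged. The score intervals of their families overlap or lie within a factor $1/\delta$ of each other, which preserves the first bound. For the second, assume $m(B)\le m(C)$. Since $m(C)<\bar m(B)/\delta$,
$$\sigma(B\cup C)=\sigma(B)+\sigma(C)\frac{m(C)}{m(B)}\le\frac2\delta\,\sigma(B)\sigma(C).$$
This suffices because $2t+1\le2M$ and $4M/\delta\le K$.

At Step 4, the children extend the score interval of the family in one direction only, by a factor at most $Mb$. This preserves the first bound. Every node outside $C$ is separated from $C$, so each $i\in C^+$ satisfies
$$m(C)\le y_i\le(\sigma(C)+M\delta)\,m(C)\le(\sigma(C)+1)\,m(C).$$
Put $d=|C^+|-1$. The elementary inequality $\max(1,d)\le3^{d/3}$, valid for integers $d\ge0$, gives
$$\sigma(C^+)\le1+d\,(\sigma(C)+1)\le3^{d/3}(\sigma(C)+2).$$
This proves (6).

*Conclusion.* Suppose that there are $r$ families when the procedure stops, and let $e$ now denote the total of their counters. Some $i\in C^+$ satisfies
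$$\delta m(C)<x_i\le M\bar m(C)/b\quad\text{if }\beta>2M,\qquad b\,m(C)\le x_i<\bar m(C)/\delta\quad\text{if }\beta<1.$$
In both cases $b<M\sigma(C)/\delta$, and (6) yields
$$Mb<K^a3^{e/3}.\tag{7}$$

Add this node $i$ to the family of $C$, which multiplies its range by at most $1/\delta$. Then add every node not yet in a family to the family of its parent, treating parents first. Each such addition costs a factor at most $Mb$. The product of the family ranges is now at most
$$(Mb)^{u-e-1}\,\delta^{-(a-r+1)}.$$
At most $r-1$ gaps lie outside the score intervals of all the families. They are removable, so Corollary 1 reduces each to size at most $2MQ\le1/\delta$. For the resulting pair,
$$MR(x)\le M(Mb)^{u-e-1}\delta^{-a}\le\big(K^a3^{e/3}\big)^{u-e}.$$
Together with (3) and (7), this proves the theorem. ∎

## 5. Extremal graph topologies

In this section, we give two families that show the sharpness of Theorem 1, and a third on which the reconstruction is unstable. Where convenient, flows and stationary probabilities are multiplied by a common constant, and the latter are then called *masses*.

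### 5.1 Graph with a narrow and a wide route

Fix $a\ge1$, $\ell\ge0$ and $D\ge\max(1,\ell)$. The assigned nodes are $c_1,\dots,c_a$. The unassigned nodes are $v_1,\dots,v_D$ and the nodes of $\ell$ layers $W_1,\dots,W_\ell$, each of size three. Thus $u=D+3\ell$. Put $v_0=c_1$ and $W_0=\{v_1\}$. The arcs are:

- the path $v_D\to\dots\to v_1\to c_1$ and the back arc $v_1\to v_D$;
- the arc $c_1\to v_\ell$, which starts the *narrow route*;
- the *wide route* $c_1\to\dots\to c_a\to W_\ell\to\dots\to W_0$, with all arcs between consecutive sets;
- self-loops at $c_2,\dots,c_a$.

The graph is irreducible and has out-degrees at most four. It is aperiodic because it has a self-loop or cycles of lengths $\ell+1$ and $\ell+2$.

The wide route contains $3^\ell$ paths, but it visits one more unassigned node than the narrow route. The data will allow only a limited flow along it.

**Theorem 2.** *Let $k\ge2$ be an integer, and assign the probability $k/(k(a+\ell)+1)$ to each $c_i$. These data are consistent, and the maxentropic chain satisfies*
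$$p_{v_1v_D}<\big(3^\ell(k-1)^a\big)^{-D}.$$

*Proof.* Normalize so that each assigned node has mass $k$ and the unassigned mass is $k\ell+1$. Let $s$ be the flow along the wide route and $t$ the flow on the back arc. The narrow route and the self-loops at $c_2,\dots,c_a$ each carry $k-s$. The unassigned mass is $(k-s)\ell+s(\ell+1)+Dt$, so the remaining constraint is
$$s+Dt=1.$$
Taking $s=1/2$ and $t=1/(2D)$, and splitting the flow evenly in the layers, proves consistency.

In the maxentropic chain $t>0$. Hence $s<1$ and $\rho=(k-s)/s>k-1$. By (1), $x_{v_h}=\beta^{1-h}x_{v_1}$ for $1\le h\le D$, and the total score of $W_h$ is $(3/\beta)^hx_{v_1}$. In particular, $p_{v_1v_D}=\beta^{-D}$.

At each of the $a$ assigned nodes, the odds against advancing along the wide route equal $\rho$. Multiplying the corresponding score ratios gives
$$x_{v_\ell}=\rho^a(3/\beta)^\ell x_{v_1}.$$
On the other hand, $x_{v_\ell}\le\beta^{1-\ell}x_{v_1}$. This is an equality for $\ell\ge1$, and it follows from $x_{c_1}\le y_{v_1}$ for $\ell=0$. Therefore $\beta\ge3^\ell\rho^a$, which proves the claim. ∎

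Let $\Lambda(a,u,Q)$ be the largest value of $\log(1/p_{\min})$ over all irreducible and aperiodic graphs, and all consistent $Q$-rational data, with $a$ assigned and $u$ unassigned nodes.

**Corollary 2.** *For $a,u\ge1$ and $Q\ge3M$,*
$$\Phi\Big(u,\,a\log\frac Q{3M}\Big)-3\log3\;\le\;\Lambda(a,u,Q)\;\le\;\Phi\big(u,\,a\log(2M^5Q)\big).$$
*Consequently, $\Lambda(a,u,Q)=\Phi(u,a\log Q)+O(au\log M)$. The latter estimate also holds for the worst-case logarithm of the smallest range of a score vector generating the maxentropic chain.*

*Proof.* The upper bound is Theorem 1. For the lower bound, let $e^*\le u/2$ be the maximizer in the definition of $\Phi(u,a\log(Q/(3M)))$. Apply Theorem 2 with
$$\ell=\lfloor e^*/3\rfloor,\qquad D=u-3\ell,\qquad k=\lfloor Q/M\rfloor.$$
Then $D\ge\max(1,\ell)$, the denominator is at most $Q$, and $k-1\ge Q/(3M)$. Replacing $e^*$ by $3\ell$ loses $\gamma(e^*-3\ell)^2\le3\log3$.

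The remaining statements follow from (3), Theorem 1, and the fact that $\Phi(u,\cdot)$ is $u$-Lipschitz. ∎

The error term is of lower order whenever $a\log M=o(u)$ or $\log M=o(\log Q)$. In particular,
$$\Lambda(1,M-1,3M)=\frac{\log3}{12}M^2+O(M\log M).$$
For fixed $a,u$ and $Q\to\infty$, the worst-case $p_{\min}$ has order exactly $Q^{-au}$.

**Example 1.** Take $a=1$, $k=2$, $\ell=16$ and $D=51$. The graph has $100$ nodes, and the only datum is $\pi_{c_1}=2/35$. The maxentropic chain has a nonzero entry below $3^{-816}<10^{-389}$, which underflows in double precision. Without any datum, Proposition 3 and (3) give $p_{\min}>10^{-230}$ on every irreducible and aperiodic graph of this size.

With a second assigned node, such small probabilities govern the dynamics of the chain. The next result should be compared with Remark 1.

**Proposition 4.** *For every $M\ge6$, there is a graph with two consistent, $2M$-rational assigned probabilities whose maxentropic chain has a node of stationary probability $1/2$ and mean holding time at least $3^{M^2/24-O(M)}$.*

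*Proof.* Take $a=1$, $k=2$, $\ell=\lfloor M/6\rfloor$ and $D=M-2-3\ell$. Insert a new assigned node $z$ in the back arc. Give it a self-loop and mass $m=2\ell+3$, which is the total mass of all other nodes.

Consistency and the bounds $t<1$ and $\beta\ge3^\ell$ follow as in Theorem 2. The rows of $z$ and $v_1$ give
$$\frac t{m-t}\cdot\frac t{2+t}=\frac{x_{v_D}}{x_z}\cdot\frac{x_z}{\beta x_{v_1}}=\beta^{-D}.$$
The probability of leaving $z$ is thus $t/m\le\sqrt{3/m}\,\beta^{-D/2}\le3^{-\ell D/2}$. ∎

### 5.2 String graph with a single self-loop

For the score range, the exponent $au$ is already attained on an undirected topology that is solved explicitly in [2] under full information. Consider the string $1,2,\dots,M$ with a self-loop at node $1$, and let $\mathcal A=\{1,\dots,a\}$, where $1\le a<M$.

**Proposition 5.** *Let $k\ge3$ be an integer, and assign the probability $k/(ak+1)$ to each node of $\mathcal A$. These data are consistent, and every score vector generating the maxentropic chain satisfies*
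$$R(x)\ge\big((k-1)^a-1\big)^u.$$

*Proof.* Let the assigned masses be $k$, so that the unassigned mass is $1$. Flows on a string are symmetric. Put $g_0=F_{11}$ and $g_i=F_{i,i+1}$. The constraints are
$$g_{i-1}+g_i=k\quad(1\le i\le a),\qquad g_a+2\sum_{i>a}g_i=1,$$
and they have a positive solution.

The ratio of the scores of two neighbors of a common node is determined by $P$. Any two nodes are joined by a walk of even length, so the scores are unique up to a factor.

Put $x_0=x_1$ and $\rho=(k-g_a)/g_a\ge k-1$. For $i=a,a-1,\dots,1$, the ratios $x_{i-1}/x_{i+1}=g_{i-1}/g_i$ alternate between $\rho$ and $1/\rho$. Their alternating product gives $x_a/x_{a+1}=\rho^a$. Hence $\beta=y_{a+1}/x_{a+1}\ge(k-1)^a\ge2$.

For unassigned $i$, we have $x_{i-1}/x_i=\beta-x_{i+1}/x_i$, with $x_{M+1}=0$. By backward induction, each of these $u$ ratios is at least $\beta-1$. ∎

### 5.3 Graph with two traps

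We now turn to the accuracy required of the data. The construction borrows a double-well mechanism, which is known to make ground states very sensitive to perturbations of the potential [6, 13]. Here the graph is fixed, and only two stationary probabilities are perturbed.

The assigned nodes are $1$ and $2$. They have arcs to each other and to the first node of a path $v_1\to\dots\to v_\ell$. The node $v_\ell$ has arcs to all nodes of two disjoint *traps* $\mathcal T_1,\mathcal T_2$. Each trap is a complete graph on $n\ge2$ nodes with all self-loops, and every node of $\mathcal T_i$ has an arc to $i$. The graph is irreducible and aperiodic, and $M=\ell+2n+2$.

**Theorem 3.** *All data $(\pi_1,\pi_2)\in(0,1/M]^2$ are consistent. Put $\eta=\sqrt M\,n^{-\ell/2}$ and assume $\eta\le1/(2M^2)$. For $\pi_1=\frac1{2M}+\eta$ and $\pi_2=\frac1{2M}$, the maxentropic chain satisfies*
$$\pi(\mathcal T_1)\ge1-3/M,\qquad\pi(\mathcal T_2)\le1/M.$$
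*Exchanging the two data therefore changes the stationary distribution by at least $1-4/M$ in total variation.*

*Proof.* For consistency, assume $\pi_1\ge\pi_2$ and take a small $s>0$. Put flow $\pi_2-s$ on the cycle $1\to2\to1$. Put flow $\pi_1-\pi_2+s$ on the cycles from $1$ through $\mathcal T_1$, and flow $s$ on those from $2$ through $\mathcal T_2$. The mass used is at most $(\ell+2)\pi_1+O(Ms)<1$. Spread the rest evenly over the internal arcs of the traps.

Now consider the stated data. By (1), each node of $\mathcal T_i$ has score $x_i/(\beta-n)$, so $\beta>n$. The mean sojourn in either trap is $T=\beta/(\beta-n)$. The chain enters $\mathcal T_i$ from $v_\ell$ with probability $x_i/(x_1+x_2)$. Furthermore,
$$x_{v_1}=w(x_1+x_2),\qquad\text{where}\quad w=\frac{n\beta^{-\ell}}{\beta-n}\le n^{-\ell}T.$$

Let $E_{ij}$ be the stationary frequency of visits to the assigned node $i$ for which the next assigned node visited is $j$. Then $E_{12}=E_{21}$ and $E_{11}-E_{22}=\eta$. We have $E_{11}=\pi_1wx_1/y_1$ and $E_{12}=\pi_1(1+w)x_2/y_1$, and similarly for node $2$. Setting $\omega=E_{12}\,w/(1+w)\le w$, we obtain
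$$E_{11}=\omega x_1/x_2,\qquad E_{22}=\omega x_2/x_1.$$
The flow into $\mathcal T_i$ is $E_{ii}+\omega$.

Since $1\ge\pi(\mathcal T_1)\ge TE_{11}\ge T\eta$, we have $w\le n^{-\ell}/\eta=\eta/M$. Consequently,
$$\frac{\pi(\mathcal T_2)}{\pi(\mathcal T_1)}=\frac{x_2}{x_1}=\frac\omega{E_{11}}\le\frac1M.$$
The flow along the path is $\eta+2E_{22}+2\omega\le\eta+4w\le2\eta$. The path and the assigned nodes thus have total probability at most $1/M+(2\ell+1)\eta\le2/M$. This proves the two bounds, and the last statement follows by symmetry. ∎

Choosing $n=\lfloor M/\log M\rfloor$ gives $\eta=M^{-(1/2-o(1))M}$. At the $2M$-rational point $\pi_1=\pi_2=1/(2M)$, the two traps have equal probabilities. A perturbation of size $\eta$ of that point thus moves almost half of the mass. Theorem 4 in the Appendix shows that the order $M$ of the exponent cannot be increased.

**Example 2.** Take $n=10$ and $\ell=78$, so that $M=100$. The data $(0.005+10^{-38},\,0.005)$ give the first trap a probability of at least $0.97$. The data $(0.005,\,0.005+10^{-38})$ give it at most $0.01$.

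## 6. Concluding remarks

The Luce representation holds at every level of stationary information, but the classical quantitative guarantees do not. For data with polynomially bounded denominators, the scores span $O(M\log M)$ orders of magnitude at the two extremes. A single assigned probability can raise this to order $M^2$. Two assigned probabilities may have to be known to order $M\log M$ digits before even the location of the stationary mass is determined. These are properties of the optimal chain, so they apply to the algorithms of [2] and to any replacement.

We have not determined the term $O(au\log M)$ in Corollary 2, the worst case for undirected graphs with small denominators, or the best constant in the exponent of Theorem 3.

## Appendix

### Stability of the reconstruction

Let $P$ and $P'$ be the maxentropic chains for two consistent sets of data, with the same graph and the same assigned nodes. The first part of the next result is a standard cut argument for matrix scaling.

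**Proposition 6.** *If all nodes are assigned, then $|F'_{ij}-F_{ij}|\le\|\pi'-\pi\|_1$ on every arc. If only node $1$ is assigned, then*
$$\|\pi'-\pi\|_1\le10\,|1/\pi'_1-1/\pi_1|.$$

*Proof.* In the first case, (1) gives $F'_{ij}/F_{ij}=r_i/s_j$ on the arcs, for positive vectors $r,s$. By symmetry, it suffices to consider an arc $(i_0,j_0)$ with $r_{i_0}>s_{j_0}$. Put $I=\{i:r_i>s_{j_0}\}$ and $J=\{j:s_j>s_{j_0}\}$. Then $F'-F$ is nonnegative on $I\times J^c$, which contains $(i_0,j_0)$, and nonpositive on $I^c\times J$. Its absolute values on these two sets sum to $(\pi'-\pi)(I)-(\pi'-\pi)(J)\le\|\pi'-\pi\|_1$.

In the second case, (4) shows that an excursion from node $1$ of length $T$ has probability proportional to $\exp(\theta T)$, where $\theta=-\log\beta$. Interpolate $\theta$ between its two values. Let $N_i$ count the visits to $i$ in an excursion, and put $\mu=\mathbb ET=1/\pi_1$. Then $\pi_i=\mathbb EN_i/\mu$ and $d\mu/d\theta=\operatorname{Var}T$.

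Let $t_0$ be an integer nearest to $\mu$. Since $\mathbb E(N_i-\pi_iT)=0$,
$$\frac{d\pi_i}{d\theta}=\frac1\mu\,\mathbb E\big[(N_i-\pi_iT)(T-t_0)\big].$$
We have $\sum_i|N_i-\pi_iT|\le2T$. Because $T$ is an integer, we also have $T|T-t_0|\le(t_0+1)(T-t_0)^2$ and $\mathbb E(T-t_0)^2\le2\operatorname{Var}T$. Therefore
$$\Big\|\frac{d\pi}{d\theta}\Big\|_1\le\frac{4(t_0+1)}\mu\operatorname{Var}T\le10\,\frac{d\mu}{d\theta},$$
and integration gives the claim. ∎

For general assigned sets, we use the sensitivity theorem of Cook, Gerards, Schrijver and Tardos [4]. Let $B$ be an integer matrix with $N$ columns whose subdeterminants are at most $\Delta$ in absolute value. If $Bz\le c$ and $Bz\le c'$ are both feasible, then every solution of the first system lies within $N\Delta\|c-c'\|_\infty$ of a solution of the second, in the maximum norm.

**Theorem 4.** *Let $a,u\ge1$. Suppose that the data of $P$ are $Q$-rational, and that the data of $P'$ differ from them by $\eta$ in the $\ell_1$ norm. Then*
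$$\|\pi'-\pi\|_1\le(MQ)^{O(M)}\eta^{1/4}.$$

*Proof.* For $P$, take the optimal pair of Proposition 3 if it applies, and that of Theorem 1 otherwise. In both cases, $\log R(x)$ and $|\log\beta|$ are $O(M^2\log(MQ))$.

The polytope in Proposition 1 is defined by nonnegativity and at most $2M+1$ equations with coefficients $0,\pm1$. The sensitivity theorem, with $\Delta\le(2M+1)!$, gives a flow that satisfies the primed data and lies within $M^{O(M)}\eta$ of $F$. Since $z\log z$ is Hölder continuous of order $1/2$ on $[0,1]$, the optimality of $P'$ implies
$$H(P')\ge H(P)-M^{O(M)}\eta^{1/2}.$$
Identity (2) and Pinsker's inequality now give, for $d=\pi'-\pi$,
$$\|d^\top(I-P)\|_1=\|\pi'^\top(P'-P)\|_1\le(MQ)^{O(M)}\eta^{1/4}.$$

Let $\tau$ be the largest mean hitting time of $\mathcal A$ under $P$. It equals the largest row sum of $(I-P_{\mathcal{UU}})^{-1}$ [11]. Restricting $d^\top(I-P)$ to $\mathcal U$ yields
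$$\|d_{\mathcal U}\|_1\le\tau\big(\eta+\|d^\top(I-P)\|_1\big).$$

It remains to show that $\tau\le(MQ)^{O(M)}$. This follows from (4) in each of three cases.

- If $\beta<1$, then $\mathcal U$ contains no cycle, so $\tau\le M$.
- If $1\le\beta\le2M$, a shortest path to $\mathcal A$ has probability at least $(2M)^{-M}/R(x)$. Thus $\tau\le M(2M)^M(2MQ)^{M-1}$.
- If $\beta>2M$, the row sums of $P_{\mathcal{UU}}^n$ are at most $\min(1,2^{-n}R(x))$. Thus $\tau=O(1+\log R(x))$. ∎
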